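# Foundation Models for Driven Quantum Dynamics with Provable Generalization across Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive model of a driven quantum system must generalize across control protocols, whose number grows exponentially with their duration. Existing classical predictors for general many-body dynamics have a guaranteed cost exponential in the number of tunable parameters. Here we show that only the number of *simultaneously active* parameters need enter the exponent. For lattice Hamiltonians with $m_0$ independent controls of bounded overlap in time, local observables can be learned jointly across protocols, times and locally flat initial states. The running time is polynomial in $m_0$ and the horizon, and the number of experiments is independent of system size. The underlying theorem needs no locality: the infinite-temperature response of any quantum system to finite-memory random driving is reproduced to error $\varepsilon$ by a linear recurrent model of dimension $O(1/\varepsilon^2)$. This dimension is optimal and is independent of system size and duration. For time-homogeneous driving the model is time invariant, and $\Theta(\log T)$ experiments are necessary and sufficient up to horizon $T$ at fixed accuracy. In contrast, letting each control act in two separate time windows makes learning cryptographically hard.

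## I. Introduction

Quantum simulators are operated through pulse sequences and shaped fields. Each new protocol normally requires a new experiment, so one would like a classical model, trained once, that predicts the outcome of protocols that were never run.

Duan, Mo and Luo [1], building on Ref. [2], constructed a model that generalizes across initial states, evolution times and $m_0$ Hamiltonian parameters. On a $d$-dimensional lattice with Pauli weight cutoff $k$, its size and sample complexity scale as $(1+T)^{dk+(d+1)m_0+1}$. Lu *et al.* [3] obtained a comparable bound for digital simulation, with a lower bound exponential in the number of static parameters. These results are efficient for a fixed number of parameters. A freely shaped drive, however, has $m_0$ proportional to $T$.

Other approaches to many parameters have different limitations. Efficient classical predictors are known for locally scrambling gates [4], small parameter patches [5] and noisy circuits [6]. Tensor cross interpolation is efficient when the coefficient tensor of the target has small bond dimension [7]. Hamiltonian learning leads to predictors that run on a quantum computer [8]. Neural propagators generalize across protocols empirically [9]. It has remained unclear whether general driven dynamics admits a small classical model at all.

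In this work we prove that it does, on average over protocols and initial states, and that the model can be learned efficiently. The result rests on a compression theorem for products of contractions, whose error is independent of their dimension and number.

Several ingredients are borrowed. We combine the tensor-train sweep [10] with the shrinkage step of Frequent Directions [11]. Estimation from runs that share part of their input follows Refs. [12]. The closest structural results we know concern classical branching programs of unbounded width with one accepting state [13], where length-independent potential arguments also appear [14], and singular-value truncation of weighted automata [15]. For a closed system without controls, our time-invariant compression follows from Maurey's sampling argument [16].

## II. Learning a Family of Driven Dynamics

### A. Lattice systems

Consider $n$ qubits on a $d$-dimensional lattice, with

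$$H(z,\tau)=H_0(\tau)+\sum_{j=1}^{m_0}z_jV_j(\tau),\qquad z\in[-1,1]^{m_0}.$$

The operators are unknown and piecewise continuous in $\tau$. Each is a sum of finite-range terms, and the norms of its terms touching any site add up to at most $g$. The control $V_j$ vanishes outside a known interval $I_j=[t_j^-,t_j^+)\subseteq[0,T]$. The **overlap** $w$ is the largest number of these intervals containing a common point.

The target is $F_O(z,t,\rho)=\operatorname{tr}[\rho\,O(z,t)]$, where $O(z,t)$ is the Heisenberg evolution of $O$. The inputs $z_1,\dots,z_{m_0}$ and $t\in[0,T]$ are independent, with arbitrary known marginals and joint law $\nu$.

The remaining conventions are those of Refs. [1, 2]. An observable has *bounded degree* if it is a sum of bounded-weight Pauli strings, with boundedly many acting on each qubit. A state distribution is *locally flat* if it is invariant under single-qubit Clifford gates. One *run* prepares a uniformly random product of Pauli eigenstates (distribution $\mathcal D_0$), evolves it, and records one Pauli classical-shadow snapshot [17].

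**Theorem 1 (Learning across protocols).** *Fix $d,k,w,g$, the interaction range, and the weight and degree bounds. Let $O$ have bounded degree and $\|O\|\le1$, and let $0<\varepsilon\le1$, $0<\delta<1/2$. A classical predictor can be learned from*

$$N=\widetilde O\!\left[\frac{m_0^3\,(1+T)^{\beta}}{\varepsilon^{\,w+12}}\log\frac1\delta\right],\qquad \beta=3dk+(d+1)(w+1)+3,$$

*nonadaptively chosen runs, such that with probability at least $1-\delta$,*

$$\Big(\mathbb E_{(z,t)\sim\nu,\ \rho\sim\mathcal D}\,|\widehat F_O-F_O|^2\Big)^{1/2}\le(2/3)^{(k+1)/2}+\varepsilon$$

*for every locally flat $\mathcal D$. Training and prediction take time $\operatorname{poly}(N,n)$. With $\log(n/\delta)$ in place of $\log(1/\delta)$, one dataset serves all such observables simultaneously.*

For example, a global field that interpolates linearly between independent values at integer times has $m_0=T+1$ and $w=2$. An exponent proportional to $m_0$ gives a cost $T^{\Theta(T)}$, whereas Theorem 1 gives $\operatorname{poly}(T)$. When all parameters are static, $w=m_0$ and the bound of Ref. [1] is better.

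### B. Arbitrary systems

We describe the controller by a **protocol source**. This is a finite directed multigraph, with loops allowed, on a vertex set $\mathcal S$. It has an initial vertex $s_0$ without incoming edges and a final vertex $s_*\ne s_0$ without outgoing edges. Every vertex lies on a path from $s_0$ to $s_*$. The edges leaving each $s\ne s_*$ carry known probabilities $p_e>0$ that sum to one.

A protocol $x=e_1\cdots e_L$ is the random path from $s_0$ to $s_*$. Write $m$ for its mean length, $E$ for the number of edges and $q$ for the largest in-degree. Sources include independent pulses, Markovian drives and random readout times.

A **contractive response** is a function

$$F(x)=CA_xa\in\mathbb R^D,\qquad A_x=A_{e_L}\cdots A_{e_1},\qquad\|A_e\|\le1. \tag{1}$$

Here $a$ belongs to a real Hilbert space $\mathcal V$ of any finite dimension, the $A_e$ act on $\mathcal V$, and $C:\mathcal V\to\mathbb R^D$ is linear. Let $B\ge\max(1,\|C\|_F\|a\|)$, where $\|\cdot\|_F$ is the Frobenius norm. A **recurrent model of dimension $r$** is a function

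$$\widehat F(x)=K\widehat A_{e_L}\cdots\widehat A_{e_1}\hat a$$

with one $r\times r$ matrix per edge.

**Theorem 2 (Compression).** *For every source, every contractive response and every even $r\ge2$, some recurrent model of dimension $r$ satisfies*

$$\mathbb E_x\|\widehat F(x)-F(x)\|^2\le 5B^2/r .$$

**Theorem 3 (Learning).** *Suppose $\|F(x)\|\le1$, and each run of protocol $x$ returns an independent label $Y$ of mean $F(x)$. Root-mean-square error $\varepsilon$ is attained with probability $1-\delta$, by a model of dimension $O(B^2/\varepsilon^2)$, in each of the following cases.*

*(a) The source is acyclic and $\mathbb E[\|Y\|^2\mid x]\le\sigma^2$, with $\sigma\ge1$. Then*

$$N=O\big(|\mathcal S|\,m^2q\,\sigma^2B^4\varepsilon^{-8}\log(1/\delta)\big)$$

*nonadaptively chosen runs and time $\operatorname{poly}(N,D)$ suffice.*

*(b) The source is arbitrary, $D=1$ and $|Y|\le1$. Then*

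$$N=O\big(EB^4\varepsilon^{-6}\log(2m/\varepsilon)+\varepsilon^{-2}\log(1/\delta)\big)$$

*independent random protocols suffice. Here the output is clipped to $[-1,1]$, and no efficient running time is claimed.*

To apply these theorems, let the edges carry quantum channels $\Phi_e$ with a common full-rank fixed state $\omega$, listed along the path in reverse time order. Give the Hermitian operators the norm $\operatorname{tr}(\omega X^2)^{1/2}$. Kadison's inequality $\Phi_e^\dagger(X)^2\preceq\Phi_e^\dagger(X^2)$ makes $A_e=\Phi_e^\dagger$ a contraction. Taking $a=O$ and $C(X)=\operatorname{tr}(\rho X)$, Cauchy–Schwarz gives

$$\|C\|_F^2\|a\|^2\le\operatorname{tr}(\rho^2\omega^{-1})\operatorname{tr}(\omega O^2). \tag{2}$$

For unitary or unital dynamics we take $\omega=I/2^n$, and the right side is $\operatorname{tr}\rho^2\operatorname{tr}O^2$.

**Corollary 4 (Correlators and fidelities).** *Let $\Phi$ be a composition of unknown unital channels on any number of qubits. Let the target be a correlator $2^{-n}\operatorname{tr}[O\,\Phi(P)]$ of nonidentity Pauli strings, or a transition probability $\langle\phi|\Phi(|\psi\rangle\langle\psi|)|\phi\rangle$. Each run returns one bit.*

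*(a) Suppose there are $m$ steps, each drawn independently from $q$ options. The target is learnable in polynomial time from $O(m^3q\,\varepsilon^{-8}\log(1/\delta))$ runs.*

*(b) Suppose the steps are drawn i.i.d. from the same $q$ channels, and their number is uniform on $\{0,\dots,T\}$, with $T\ge2$. Then $q$ time-independent matrices of dimension $O(\varepsilon^{-2})$ reproduce the target to error $\varepsilon$. Moreover,*

$$O\big(q\,\varepsilon^{-6}\log(T/\varepsilon)+\varepsilon^{-2}\log(1/\delta)\big)$$

*random runs suffice to learn it, and $\Omega(\log T)$ runs are necessary for $\varepsilon<1/2$.*

Computing even one such correlator from a circuit description is complete for the one-clean-qubit model [18]. Nevertheless, polynomially many measurements let a classical computer predict it for most of the $q^m$ protocols.

## III. Physical Origin of Compressibility

### A. Few operator directions influence the signal

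Cut a protocol at a vertex $s$. The part already traversed produces a Heisenberg operator, and the remaining part $y$ tests that operator against the initial state. The mean sensitivity of this test is

$$\Sigma_s=\mathbb E_y\big[A_y^{\mathsf T}C^{\mathsf T}CA_y\big],\qquad \operatorname{tr}\Sigma_s\le\|C\|_F^2, \tag{3}$$

where $y$ is the random path from $s$ to $s_*$. Outside the leading $r$ eigenvectors of $\Sigma_s$, the sensitivity is at most $\|C\|_F^2/r$, however large the system is.

### B. All truncations share one budget

Bounding each cut separately would give an error that grows with the number of cuts. The evolution, however, never increases the operator norm used in Eq. (1). The squared norms removed at all cuts therefore add up to at most $\|a\|^2$. If each removed unit costs $O(\|C\|_F^2/r)$ in squared error, the total is $O(B^2/r)$ for any duration.

The learner cannot observe $\Sigma_s$ or the removed norm. It can still enforce this ratio by reducing the retained eigenvalues of a measurable Gram matrix, in addition to discarding the small ones. This spreads each loss over $r$ directions, which by Eq. (3) cannot all be sensitive.

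## IV. Building the Recurrent Model

### A. Model construction and training

Let $X_s$ be the set of paths from $s_0$ to $s$, and let $p(x)$ be the product of the edge probabilities along $x$. Then $\pi_s=\sum_{x\in X_s}p(x)$ is the mean number of visits to $s$, and $\sum_{s\ne s_0}\pi_s=m$.

For each $s\ne s_0$, the model has a block row $W_s=(W_e)_{e\to s}$ of $r\times r$ blocks, with $\|W_s\|\le1$. The hidden state starts from a fixed unit vector $u(\varnothing)$ and obeys

$$u(xe)=p_e^{-1/2}W_e\,u(x),\qquad \widehat F(x)=Ku(x),\qquad K=\mathbb E_x\big[F(x)u(x)^{\mathsf T}\big]. \tag{4}$$

For $x=x'e\in X_s$, let $\psi(x)$ be the block vector with $p_e^{-1/2}u(x')$ in block $e$ and zeros elsewhere. Thus $u(x)=W_s\psi(x)$. Define

$$g_s(y)=\sum_{x\in X_s}p(x)F(xy)\psi(x)^{\mathsf T},\qquad G_s=\mathbb E_y\big[g_s(y)^{\mathsf T}g_s(y)\big].$$

**Shrinkage rule.** Given a symmetric estimate $\widehat G_s$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, set $\theta=\max(\lambda_r,0)$. Choose $W_s$ so that

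$$W_s^{\mathsf T}W_s=f(\widehat G_s),\qquad f(\lambda)=\begin{cases}1-\theta/\lambda,&\lambda>\theta,\\0,&\lambda\le\theta.\end{cases} \tag{5}$$

This is possible because $0\preceq f(\widehat G_s)\preceq I$ has rank less than $r$.

**Training on an acyclic source.** For each $s\neq s_0$, collect $n_2$ independent batches. A batch draws one continuation $y$ and $2n_1$ independent paths $x_i\in X_s$ with law $p(x)/\pi_s$, and runs the protocols $x_iy$. The $x_i$ are sampled by walking backward, taking $e:s'\to s$ with probability $\pi_{s'}p_e/\pi_s$.

Process the vertices in topological order. In each batch form

$$\hat g=\frac{\pi_s}{n_1}\sum_{i\le n_1}Y_i\,\psi(x_i)^{\mathsf T},$$

and form $\hat g'$ likewise from the other half. Let $\widehat G_s$ be the symmetric part of the average of $\hat g^{\mathsf T}\hat g'$ over the batches, and apply Eq. (5). Finally, estimate $K$ by averaging $Yu(x)^{\mathsf T}$ over $n_3$ independent protocols.

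### B. Proof sketch of Theorems 1–3

Appendix A shows that on any source, a model obeying Eqs. (4) and (5) satisfies

$$\mathbb E_x\|F-Ku\|^2\le\frac{4B^2}{r}+3\sqrt r\sum_{s\ne s_0}\|\widehat G_s-G_s\|_F. \tag{6}$$

If the source has cycles, $G_s$ depends on $W_s$ itself. A fixed-point argument supplies a consistent solution and proves Theorem 2 (Appendix B). Variance and covering estimates give Theorem 3 (Appendix C). For Theorem 1, the vertices store only the currently active controls, which requires $q^w$ vertices per time step at resolution $1/q$ (Appendix D).

## V. Limits of Learnability

The following statements are proved in Appendix E.

**Proposition 5 (The dimension is optimal).** *Let $B^2=2^{b+1}$ and $\varepsilon^2=2^{-c-1}$, with integers $b\ge0$ and $c\ge1$. There is a unitary response to two independent pulses, with $\operatorname{tr}\rho^2\operatorname{tr}O^2=B^2$, for which error $\varepsilon$ requires dimension $r\ge B^2/(8\varepsilon^2)$.*

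**Proposition 6 (Two windows are hard).** *Allow each $V_j$ to act in two intervals, with all $2m_0$ intervals disjoint. Consider nearest-neighbor chains with $n,T\le\operatorname{poly}(m_0)$, $O=X_1$, $t=T$, uniform $z\in\{0,1\}^{m_0}$ and $\rho\sim\mathcal D_0$. Under the learning-with-errors assumption stated in Appendix E, no polynomial-time learner that measures only qubit 1 attains error $1/2$ with probability $2/3$. This holds even if it chooses $z$, $t$ and the product input state adaptively.*

For $O=X_1$, the learner of Theorem 1 measures only qubit 1 and attains error below $1/2$ at $k=4$, $\varepsilon=1/8$. The two results therefore separate one window per control from two.

The batches in Theorem 3(a) also serve a purpose. Suppose pulse $j$ applies $X^{z_j}$ to one qubit whenever $j$ lies in an unknown set, and the qubit is finally flipped with probability $1/4$. Independent random protocols then yield exactly an instance of learning parity with noise, for which no polynomial-time algorithm is known.

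## VI. Discussion and Outlook

These results identify two resources that control the cost of learning driven dynamics. The first is the memory of the controller, measured by the size of the source. The second is the distance of the initial state from equilibrium. By Eq. (2), a normalized observable needs hidden dimension at most $O(e^{D_2(\rho\|\omega)}/\varepsilon^2)$, where $D_2(\rho\|\omega)=\ln\operatorname{tr}(\rho^2\omega^{-1})$. Entanglement growth enters neither quantity.

The guarantees are averages over protocols and do not cover an adversarially chosen one. As in Ref. [1], removing the truncation error in Theorem 1 requires $k=O(\log(1/\varepsilon))$ and a quasipolynomial cost. Corollary 4(a) is polynomial in all parameters. We have not optimized the exponents or tested the method numerically. It remains open whether the logarithmic sample complexity of Corollary 4(b) can be attained in time polynomial in $T$, $q$ and $1/\varepsilon$.

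## Appendix A: Proof of Eq. (6)

Let $U_s^{(L)}$ be the matrix with columns $\sqrt{p(x)}\,u(x)$, for $x\in X_s$ of length at most $L$. Equation (4) gives

$$U_s^{(L)}=W_s\bigoplus_{e:s'\to s}U_{s'}^{(L-1)}\qquad(s\ne s_0). \tag{7}$$

By induction $\|U_s^{(L)}\|\le1$. Hence

$$\sum_{x\in X_s}p(x)u(x)u(x)^{\mathsf T}\preceq I,\qquad\sum_{x\in X_s}p(x)\psi(x)\psi(x)^{\mathsf T}\preceq I. \tag{8}$$

Define $M_s=\sum_{x\in X_s}p(x)A_xa\,u(x)^{\mathsf T}$. The sum converges absolutely by Eq. (8) and $\pi_s<\infty$. With the block row $M_s^+=(\sqrt{p_e}\,A_eM_{s'})_{e:s'\to s}$, the definitions give

$$M_s=M_s^+W_s^{\mathsf T},\qquad g_s(y)=CA_yM_s^+,\qquad G_s=M_s^{+\mathsf T}\Sigma_sM_s^+,\qquad K=CM_{s_*}. \tag{9}$$

Put $J_s=I-W_s^{\mathsf T}W_s\succeq0$.

**Lemma 7 (Budget).** *For any contractions $W_s$,*

$$\sum_{s\ne s_0}\operatorname{tr}(M_s^+J_sM_s^{+\mathsf T})\le\|a\|^2,\qquad \mathbb E\|F-Ku\|^2\le\sum_{s\ne s_0}\operatorname{tr}(J_sG_s).$$

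*Proof.* The terms of the first sum are $\|M_s^+\|_F^2-\|M_s\|_F^2$. Grouping edges by their starting vertex and using $\|A_e\|\le1$,

$$\sum_{s\ne s_0}\|M_s^+\|_F^2\le\sum_{s\ne s_*}\|M_s\|_F^2.$$

The first sum is therefore at most $\|M_{s_0}\|_F^2=\|a\|^2$.

The terms of the second sum are $\operatorname{tr}G_s-\operatorname{tr}(M_s^{\mathsf T}\Sigma_sM_s)$. For $s'\neq s_*$ we have $\Sigma_{s'}=\sum_{e:s'\to s}p_eA_e^{\mathsf T}\Sigma_sA_e$, so

$$\sum_{s\ne s_0}\operatorname{tr}G_s=\sum_{s\ne s_*}\operatorname{tr}(M_s^{\mathsf T}\Sigma_sM_s).$$

Thus the second sum equals $a^{\mathsf T}\Sigma_{s_0}a-\|CM_{s_*}\|_F^2=\mathbb E\|F\|^2-\|K\|_F^2$. Finally, Eq. (8) gives

$$\mathbb E\|F-Ku\|^2=\mathbb E\|F\|^2-2\|K\|_F^2+\mathbb E\|Ku\|^2\le\mathbb E\|F\|^2-\|K\|_F^2.\qquad\square$$

**Lemma 8 (Shrinkage).** *Let $G=M^{\mathsf T}\Sigma M$ have size at least $r$, with $\Sigma\succeq0$ and $r$ even. Let $\widehat G$ be symmetric, $\eta=\|\widehat G-G\|_F$, and $J=I-f(\widehat G)$ as in Eq. (5). Then*

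$$\operatorname{tr}(JG)\le\frac{4\operatorname{tr}\Sigma}{r}\operatorname{tr}(MJM^{\mathsf T})+3\sqrt r\,\eta.$$

*Proof.* Put $X=J^{1/2}GJ^{1/2}\succeq0$. The matrix $J^{1/2}\widehat GJ^{1/2}$ has eigenvalues $\min(\lambda_i(\widehat G),\theta)$ and lies within Frobenius distance $\eta$ of $X$. By the Hoffman–Wielandt and Cauchy–Schwarz inequalities, the sums of their $j$ largest eigenvalues differ by at most $\sqrt j\,\eta$. Therefore

$$\operatorname{tr}X\ge r\theta-\sqrt r\,\eta,\qquad\sum_{i\le r/2}\lambda_i(X)\le\frac r2\theta+\sqrt{r/2}\,\eta.$$

The first inequality is trivial when $\theta=0$.

Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ retains the $r/2$ largest eigenvalues. Then $0\preceq\Sigma''\preceq(2\operatorname{tr}\Sigma/r)I$. In the corresponding decomposition $X=X'+X''$, we have $0\preceq X'\preceq X$ and $\operatorname{rank}X'\le r/2$. Consequently

$$\operatorname{tr}X'\le\sum_{i\le r/2}\lambda_i(X)\le\frac12\operatorname{tr}X+\frac{1+\sqrt2}{2}\sqrt r\,\eta,\qquad \operatorname{tr}X''\le\frac{2\operatorname{tr}\Sigma}{r}\operatorname{tr}(MJM^{\mathsf T}).$$

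Add these inequalities and solve for $\operatorname{tr}X=\operatorname{tr}(JG)$. $\square$

Apply Lemma 8 at each vertex with $M=M_s^+$. Summing and using Eq. (3) and Lemma 7 proves Eq. (6).

## Appendix B: Proof of Theorem 2

We may assume $\dim\mathcal V\ge r$, since otherwise Eq. (1) is already a suitable model. Fix $\zeta>0$. We construct matrices $W_s$ obeying Eq. (5) with $\widehat G_s=G_s+\zeta I$. For this estimate the rule reads $W_s^{\mathsf T}W_s=h(G_s)$, where

$$h(G)=\big(G-\lambda_r(G)I\big)_+(G+\zeta I)^{-1}$$

and the subscript denotes the positive part. The map $h$ is continuous on positive semidefinite matrices.

Consider tuples $(Z_s)$ of positive semidefinite operators on $\mathcal V$ with $Z_{s_0}=aa^{\mathsf T}$ and $\operatorname{tr}Z_s\le\pi_s\|a\|^2$. They form a compact convex set. For $s\ne s_0$ put

$$Z_s^+=\sum_{e:s'\to s}p_eA_eZ_{s'}A_e^{\mathsf T},\qquad Z_s'=S\,h(S^{\mathsf T}\Sigma_sS)\,S^{\mathsf T},$$

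where $S$ has at least $r$ columns and $SS^{\mathsf T}=Z_s^+$.

The result does not depend on $S$. Indeed, the nonzero spectrum of $S^{\mathsf T}\Sigma_sS$, with multiplicities, is that of $\Sigma_sZ_s^+$. On this spectrum together with zero, $h$ agrees with a polynomial, and $S(S^{\mathsf T}\Sigma_sS)^jS^{\mathsf T}=Z_s^+(\Sigma_sZ_s^+)^j$.

Taking $S=(Z_s^+)^{1/2}$ shows that $Z\mapsto Z'$ is continuous. It preserves the set because $0\preceq Z_s'\preceq Z_s^+$ and $\pi_s=\sum_{e:s'\to s}p_e\pi_{s'}$. Brouwer's theorem gives a fixed point, at which every $Z_s$ has rank at most $r$.

Factor $Z_s=\widetilde M_s\widetilde M_s^{\mathsf T}$ with $r$ columns, taking $\widetilde M_{s_0}=a\,u(\varnothing)^{\mathsf T}$. Form $\widetilde M_s^+$ and $\widetilde G_s$ as in Appendix A, and choose $W_s$ with $W_s^{\mathsf T}W_s=h(\widetilde G_s)$. The fixed-point equation with $S=\widetilde M_s^+$ says that $\widetilde M_s^+W_s^{\mathsf T}$ is another $r$-column factor of $Z_s$. Two such factors differ by an orthogonal matrix. After multiplying $W_s$ on the left by that matrix, we have $\widetilde M_s=\widetilde M_s^+W_s^{\mathsf T}$.

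Let $M_s$ be the matrices of Appendix A for these $W_s$. By Eq. (9), they obey the same linear recursion as $\widetilde M_s$. Hence $v_s=\|M_s-\widetilde M_s\|_F^2$ satisfies

$$v_{s_0}=0,\qquad v_s\le\sum_{e:s'\to s}p_ev_{s'}.$$

The substochastic transition matrix of the source has powers tending to zero, because every vertex reaches $s_*$. Iterating gives $v=0$, so $G_s=\widetilde G_s$.

Equation (6) now bounds the squared error by $4B^2/r+3|\mathcal S|r\sqrt q\,\zeta$. Taking $\zeta$ small proves the theorem. $\square$

## Appendix C: Proofs of Theorem 3 and Corollary 4

**Theorem 3(a).** Take $n_1=\lceil rq\sigma^2\rceil$. Condition on the data used at earlier vertices, which fix $\psi$, and on the continuation $y$. Then $\hat g$ and $\hat g'$ are independent with mean $g_s(y)$.

Equation (8) gives $\mathbb E\|\psi(x_i)\|^2\le rq/\pi_s$. It also gives $\|g_s(y)\|_F^2\le\sum_xp(x)\|F(xy)\|^2\le\pi_s$. Therefore

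$$\mathbb E\|\hat g\|_F^2\le\pi_s+\frac{\pi_s^2}{n_1}\,\sigma^2\,\frac{rq}{\pi_s}\le2\pi_s.$$

After averaging over $y$, the matrix $\hat g^{\mathsf T}\hat g'$ has mean $G_s$ and second moment at most $4\pi_s^2$ in Frobenius norm. Hence $\mathbb E\|\widehat G_s-G_s\|_F\le2\pi_s/\sqrt{n_2}$.

Given all the $W_s$, the estimate $\widehat K$ is unbiased and $\mathbb E\|\widehat K-K\|_F^2\le\sigma^2r/n_3$. Equations (6) and (8) yield

$$\mathbb E_{\rm data}\,\mathbb E_x\|F-\widehat Ku\|^2\le\frac{4B^2}r+6m\sqrt{\frac r{n_2}}+\frac{\sigma^2r}{n_3}\le\varepsilon^2 \tag{10}$$

for $r=2\lceil8B^2/\varepsilon^2\rceil$, $n_2=\lceil144m^2r/\varepsilon^4\rceil$ and $n_3=\lceil4\sigma^2r/\varepsilon^2\rceil$. This uses at most $2n_1n_2|\mathcal S|+n_3$ runs.

Repeat the procedure $O(\log(1/\delta))$ times. Each model has error at most $2\varepsilon$ with probability at least $3/4$, so a majority do with probability $1-\delta$. Select a model within distance $4\varepsilon$ of a majority. Its error is at most $6\varepsilon$, and we rescale $\varepsilon$.

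The distances are computable in polynomial time. For two models, $\Gamma_s=\sum_{x\in X_s}p(x)u(x)u'(x)^{\mathsf T}$ obeys $\Gamma_s=\sum_{e:s'\to s}W_e\Gamma_{s'}W_e'^{\mathsf T}$. $\square$

**Theorem 3(b).** Appendix B gives a model of the form (4) with $r=O(B^2/\varepsilon^2)$ and error at most $\varepsilon/10$. It has $\|K\|\le1$ by Eq. (8).

Set $L=\lceil100m/\varepsilon^2\rceil$ and $\zeta=\varepsilon/[10(L+1)]$. Round $K$ and each $W_s$ to $\zeta$-nets of their operator-norm unit balls. By Eq. (7), this changes $U_s^{(L)}$ by at most $L\zeta$. On paths of length at most $L$, the model therefore changes by at most $\varepsilon/10$ in $L^2$. After clipping, longer paths contribute at most $4m/L$ to the squared error, by Markov's inequality.

The class $\mathcal N$ of clipped, rounded models thus contains one of squared error at most $2\varepsilon^2/25$. Its size satisfies $\log|\mathcal N|\le(Er^2+r)\log(3/\zeta)$.

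Minimize the empirical squared loss over $\mathcal N$. For $\varphi\in\mathcal N$, the variable $(\varphi-Y)^2-(F-Y)^2$ has absolute value at most $4$, mean $\mathbb E(\varphi-F)^2$, and second moment at most $16$ times its mean. By Bernstein's inequality and a union bound, with probability $1-\delta$ every empirical mean deviates by at most half the true mean plus $O(\log(|\mathcal N|/\delta)/N)$. The minimizer therefore has squared error at most $6\varepsilon^2/25+O(\log(|\mathcal N|/\delta)/N)$. $\square$

**Corollary 4.** For the correlator, prepare $\rho=(I+P)/2^n$ and measure $O$. Equation (2) gives $B^2=2$. For the transition probability it gives $B=1$. Part (a) is Theorem 3(a) for a line of $m+1$ vertices with $q$ parallel edges per step.

For (b), use one intermediate vertex with $q$ loops and exit probability $1/(T+1)$. The entry and exit edges carry the identity. Each number of steps $t\le T$ has probability at least $1/[e(T+1)]$. Passing to the uniform law thus increases squared errors by at most a factor $e$. Theorem 2 and the net argument above apply with $E=q+2$ and $m=T+2$.

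For the lower bound, a single precessing qubit realizes $\cos[2\pi jt/(T+1)]$ for each integer $1\le j\le T/2$. These functions have pairwise distance $1$, so error below $1/2$ identifies $j$. From $N$ binary outcomes, this succeeds with average probability at most $2^N/\lfloor T/2\rfloor$. $\square$

## Appendix D: Proof of Theorem 1

Write $\|X\|_2^2=2^{-n}\operatorname{tr}X^2$, and let $\Pi_k$ project onto Pauli weight at most $k$. We use three known facts.

1. If $O=a_II+\sum_Qa_QQ$ has bounded degree and $\|O\|\le1$, then $\sum_Q|a_Q|\le\Lambda$, for a constant $\Lambda\ge1$ depending only on the weight and degree bounds [2].
2. For locally flat $\mathcal D$ and $X=\sum_Px_PP$, one has $\mathbb E_{\rho\sim\mathcal D}|\operatorname{tr}\rho X|^2\le\sum_P(2/3)^{|P|}x_P^2$ [2].
3. Let $Q$ be a bounded-weight Pauli string, and let $Q_R(z,t)$ evolve under the terms supported within distance $R$ of it. Then $\|Q(z,t)-Q_R(z,t)\|\le c\,e^{-\mu(R-vt)}$, with constants depending only on the fixed parameters [19].

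**Discretization.** Put $\xi=\varepsilon/(11\Lambda)$ and fix $Q$. Choose $R$ so that the error in fact 3 is at most $\xi$ for $t\le T$. The region has at most $\ell=O\big((1+T+\log(1/\xi))^d\big)$ sites. Let $\mathcal P$ be the set of strings of weight at most $k$ in it, so $D=|\mathcal P|=O(\ell^k)$.

Round $z_j$ to the midpoint $\bar z_j$ of one of $q\ge2$ equal cells. Duhamel's formula shows that this changes $Q_R$ by at most $2Twg\ell/q$. This is at most $\xi$ for some $q=O((1+T)\ell/\xi)$.

Since $\|\partial_tQ(z,t)\|\le2|Q|(w+1)g$, we may round $t$ down to $\bar t$, on a grid of $O(1+T/\xi)$ points containing $0$, with error at most $\xi$. Together these estimates give $\|Q(z,t)-Q(\bar z,\bar t)\|\le4\xi$.

Let $\Pi_{\mathcal P}$ project onto the span of $\mathcal P$. Because $(\Pi_k-\Pi_{\mathcal P})Q_R=0$,

$$\|\Pi_kQ(z,t)-\Pi_{\mathcal P}Q(\bar z,\bar t)\|_2\le5\xi. \tag{11}$$

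**The source.** Sweep time downward. Control $j$ *opens* at $t_j^+$ and *closes* at $t_j^-$. List these events and the grid points at times $\tau_1\ge\dots\ge\tau_{n_{\rm ev}}=0$. At equal times, put closings first, then openings, then the grid point. At most $w$ controls are open after any event, and $n_{\rm ev}=O(m_0+(1+T)/\xi)$.

Apart from $s_0$, a vertex $(i,c)$ consists of an event $i$ and rounded values $c$ for the controls open after it. The evolution between $\tau_{i+1}$ and $\tau_i$ depends only on $c$. Attach its Heisenberg map to every edge leaving $(i,c)$.

If event $i+1$ opens control $j$, these edges choose $\bar z_j$ according to its law. Otherwise there is one edge, which drops the value of a closing control if there is one. The last event has a single vertex, which is $s_*$.

For every grid event $i$, add an identity edge from $s_0$ to $(i,c)$ with probability $\Pr(\bar t=\tau_i)\Pr(c)$. Delete zero-probability edges and unreachable vertices.

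This source is acyclic and has in-degree at most $q$, with $m\le n_{\rm ev}$ and $|\mathcal S|\le1+n_{\rm ev}q^w$. A path $x$ samples $\bar t$ and all rounded controls acting before $\bar t$, with the law induced by $\nu$. Moreover, $A_xQ=Q(\bar z,\bar t)$. The same source can be used for all $Q$.

**Labels.** Use the norm $\|\cdot\|_2$, take $a=Q$, and let $C$ list the Pauli coefficients in $\mathcal P$. Then $\|F\|\le1$ and $B^2=D$. For a run with input $\rho$ and snapshot $\hat\rho_{\rm out}$, set

$$Y_P=3^{|P|}\operatorname{tr}(P\rho)\operatorname{tr}(Q\hat\rho_{\rm out}).$$

Under $\mathcal D_0$ we have $\mathbb E[\operatorname{tr}(P\rho)\operatorname{tr}(P'\rho)]=3^{-|P|}\delta_{PP'}$, so $Y$ is unbiased. The snapshot factor has conditional second moment $3^{|Q|}$, so we may take $\sigma^2=3^{k+|Q|}D$.

Equation (10) at accuracy $\xi$ therefore requires

$$O\big(n_{\rm ev}^3\,q^{w+1}D^3\xi^{-8}\big)=\widetilde O\big(m_0^3(1+T)^\beta\varepsilon^{-w-12}\big)$$

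runs.

**Assembly.** Train all components on the same runs. Let $\widehat Q$ be the operator with the learned coefficients, and put $\widehat O=a_II+\sum_Qa_Q\widehat Q$. By Minkowski's inequality, its root-mean-square distance from the discretized target, over data and protocols, is at most $\Lambda\xi$.

Apply the majority selection of Appendix C to $O(\log(1/\delta))$ independent copies of $\widehat O$. With probability $1-\delta$, Eq. (11) then gives

$$\big(\mathbb E_\nu\|\widehat O-\Pi_kO(z,t)\|_2^2\big)^{1/2}\le6\Lambda\xi+5\Lambda\xi=\varepsilon.$$

Set $\widehat F_O=\operatorname{tr}(\rho\widehat O)$. By fact 2, this error contributes at most $\varepsilon$ to the prediction error. The omitted part $(1-\Pi_k)O(z,t)$ contributes at most $(2/3)^{(k+1)/2}$.

For all observables at once, perform the selection separately for each of the $\operatorname{poly}(n)$ strings $Q$ and take a union bound. $\square$

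## Appendix E: Proofs of Propositions 5 and 6

**Proposition 5.** Let $\gamma_v$, for $v\in\{0,1\}^c$, be pairwise anticommuting Pauli strings. Take $\rho\propto|0\rangle\langle0|^{\otimes b}\otimes(I+\gamma_0)$ and $O=I\otimes\gamma_0$. Then $\operatorname{tr}\rho^2\operatorname{tr}O^2=2^{b+1}$.

Label the two pulses by uniform $x,y\in\{0,1\}^b\times\{0,1\}^c$. The first maps $\rho$ to the state proportional to $|x_1\rangle\langle x_1|\otimes(I+\gamma_{x_2})$. The second maps $O$, in the Heisenberg picture, to

$$Z^{y_1}\otimes2^{-c/2}\sum_v(-1)^{v\cdot y_2}\gamma_v.$$

This operator is a traceless involution. In both cases the spectra agree, so suitable unitaries exist.

The response is $2^{-c/2}(-1)^{x\cdot y}$, a matrix with $2^{b+c}$ equal singular values. A model of dimension $r$ gives a matrix of rank at most $r$. By the Eckart–Young theorem, its squared error is at least $2^{-c}(1-r2^{-b-c})$. Error $\varepsilon$ thus requires $r\ge2^{b+c-1}=B^2/(8\varepsilon^2)$. $\square$

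**Proposition 6.** We use Theorem 5.2 of Banerjee, Peikert and Rosen [20] in the following form. Let $\lambda=m_0^2$ and take a sufficiently large $b=O(m_0\log m_0)$. Draw $\alpha\in\mathbb Z_{2^b}^\lambda$ uniformly, and draw $S_j\in\mathbb Z^{\lambda\times\lambda}$ with independent discrete Gaussian entries of polynomial width. Assume that decisional learning with errors is hard for this dimension, modulus and error distribution. Then

$$v(z)=\alpha^{\mathsf T}S_{m_0}^{z_{m_0}}\cdots S_1^{z_1}\mathbf e_1\bmod2^b,$$

rounded to its leading $m_0$ bits, is a pseudorandom function. Here $\mathbf e_1$ is the first standard basis vector.

We compute a phase from $v(z)$ using registers with arbitrary initial contents, in the spirit of catalytic computation [21]. Qubit 1 is the readout, qubit 2 is a probe, and the other qubits form registers $y_0,\dots,y_{m_0}\in\mathbb Z_{2^b}^\lambda$. Let $L_z$ be the invertible linear map that performs $y_j\leftarrow y_j+S_j^{z_j}y_{j-1}$ for $j=1,\dots,m_0$ in order. Apply the following sequence.

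1. Conditioned on the probe being $|1\rangle$, apply the phase $\exp(-2\pi i\,\alpha^{\mathsf T}y_{m_0}/2^b)$.
2. Apply $L_z^{-1}$, add $\mathbf e_1$ to $y_0$, and apply $L_z$.
3. Apply the inverse of step 1.
4. Swap qubits 1 and 2.

Step 2 translates the registers by $L_z(\mathbf e_1,0,\dots,0)$, whose last block is $S_{m_0}^{z_{m_0}}\cdots S_1^{z_1}\mathbf e_1$. Steps 1–3 therefore equal this translation tensored with $\operatorname{diag}(1,e^{i\vartheta})$ on the probe, where $\vartheta=2\pi v(z)/2^b$. Hence

$$X_1(z,T)=\cos\vartheta\,X_2-\sin\vartheta\,Y_2. \tag{12}$$

Fourier-transform adders [22] and swaps implement steps 1–3 exactly, without ancillas and without touching qubit 1. They use a fixed layout of polynomially many nearest-neighbor gates. Run each gate for unit time. A gate depending on $z_j$ has a generator $h_0+z_j(h_1-h_0)$ with $\|h_0\|,\|h_1\|\le\pi$. Each $z_j$ thus acts in two windows, one in $L_z^{-1}$ and one in $L_z$, and all windows are disjoint.

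Qubit 1 is idle before step 4. During step 4, its state is determined by $\vartheta$ and the input states of qubits 1 and 2. One query to the pseudorandom function therefore simulates any run to exponentially small error.

Given an oracle, simulate the learner and test its clipped predictions against Eq. (12) on fresh inputs. For the pseudorandom oracle, a successful learner has squared error at most $1/4+o(1)$. For a truly random oracle, $\vartheta$ is uniform on its grid at every unqueried $z$. The expected squared error is then at least

$$\tfrac12\,\mathbb E_{\mathcal D_0}\big[\operatorname{tr}(X_2\rho)^2+\operatorname{tr}(Y_2\rho)^2\big]-o(1)=\tfrac13-o(1).$$

A sufficiently large constant number of tests distinguishes the two cases with constant advantage, contradicting pseudorandomness. $\square$
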